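# Distribution-free functional principal component analysis for sparse binary and Poisson data of finite rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal component analysis (FPCA) for binary and count curves usually specifies the distribution of the latent scores, or requires many observations per curve. We study what is possible without either. The link is logit or log, the observation times are uniform, and the latent process has known finite rank $R$ and Hölder smoothness $\beta>1$. A Kendall's $\tau$ function is constructed whose zeros do not depend on the score distribution. It shows that $4R+4$ observations per curve identify the principal subspace up to constant functions, whereas $2R$ binary observations do not. With $N$ curves and a sufficiently large fixed number of observations on each, we estimate the principal subspace at the rate $N^{-\beta/(2\beta+1)}$, up to logarithms. This is the minimax rate for Gaussian scores, and it requires no moment, symmetry or independence condition. If the scores are sub-Gaussian and the subspace contains no nonzero constant, the covariance function and its simple eigenfunctions are estimated at the same rate, up to a factor $N^{o(1)}$. This takes a bounded number of counts, or $O(\log\log N)$ binary responses, per curve. The condition on constants cannot be dropped.

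## 1 Introduction

FPCA of continuous measurements remains possible when each curve is observed only a few times, because products of two measurements can be pooled across subjects (Yao et al., 2005). An eigenfunction of smoothness $\beta$ is then estimable at the one-dimensional rate $N^{-\beta/(2\beta+1)}$ (Hall et al., 2006; Yan and Yao, 2026).

For skewed or heavy-tailed curves, Zhong et al. (2021) replaced the covariance by a Kendall's $\tau$ function, with the aim of avoiding distributional assumptions. They treated dense continuous data and left two problems open: sparse designs, and discrete responses such as binary and Poisson data. Zhong et al. (2022) took up the first problem for continuous responses, with a theory in which the number $m$ of observations per curve diverges. This article addresses the two problems together.

Discrete responses are linked nonlinearly to a latent process, so pooled products do not estimate its covariance. Existing methods deal with this in two main ways. The first takes the latent process to be Gaussian (Hall et al., 2008; van der Linde, 2009; Gertheiss et al., 2017), as does the rank-based method of Dey et al. (2023). The second assumes finite rank and estimates the scores of every subject (Davenport et al., 2014; Chen et al., 2020). Its guarantees require $m\to\infty$, since for fixed $m$ the scores are incidental parameters in the sense of Neyman and Scott (1948). Shirota (2026) studies how replication affects the identification and estimation of a nonlinear latent covariance. Our design has no replicates.

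We show that in the finite-rank model the incidental parameters can be eliminated exactly. The principal subspace is then estimable from a bounded number of observations per curve, at the Gaussian minimax rate up to logarithms, for every nondegenerate score distribution. For binary data, the number of observations that identifies it up to constants is of exact order $R$. For sub-Gaussian scores we also recover the individual eigenfunctions, provided that the subspace contains no nonzero constant. We are not aware of an earlier estimator of this subspace that is consistent for fixed $m$ and an arbitrary score distribution in the binary model, or of one that attains this rate in either model.

The starting point is conditional likelihood (Rasch, 1960; Andersen, 1970; Chamberlain, 1980), which removes a subject effect whose loadings are known. Related arguments use matched covariates (Honoré and Kyriazidou, 2000) or differences across two subjects (Charbonneau, 2017). In FPCA the loadings are the unknowns. Our observation is that, on a continuous time domain, there are many signed combinations of times at which all loadings cancel. These combinations can be recognized from the data, and they determine the loadings in a Lipschitz-stable way.

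Section 2 presents the method and the theorems. Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Kendall FPCA for discrete data

Let the latent process on $[0,1]$ be
$$X(t)=\mu(t)+\sum_{k=1}^R\xi_k\phi_k(t),\tag{1}$$
where $\Phi=(\phi_1,\dots,\phi_R)$ is orthonormal in $L^2$. The law of $\xi=(\xi_1,\dots,\xi_R)$ is unknown and is not concentrated on an affine hyperplane. We call $V=\operatorname{span}(\phi_1,\dots,\phi_R)$ the *principal subspace*. It is the range of the Kendall's $\tau$ operator of Zhong et al. (2021). When the covariance function $\Gamma$ exists, $V$ is also its range, and we take $\phi_k$ to be its eigenfunctions, with eigenvalues $\lambda_1\ge\dots\ge\lambda_R$.

Let $X_1,\dots,X_N$ be independent copies of $X$. We observe $(T_{ij},Y_{ij})$ for $i\le N$ and $j\le m$. The times $T_{ij}$ are independent, uniform on $[0,1]$, and independent of the curves. Given curves and times, the responses are independent, and $Y_{ij}=y$ has probability $\pi_y\{X_i(T_{ij})\}$, where
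$$\pi_y(x)=\frac{e^{yx}}{1+e^x}\quad\text{(binary)},\qquad \pi_y(x)=\frac{e^{yx-e^x}}{y!}\quad\text{(Poisson)}.$$
In both cases $\pi_1(x)=e^x\pi_0(x)$.

A *contrast* $\mathbf a$ of length $q$ consists of times $t_1,\dots,t_q$ and signs $e_j\in\{-1,0,1\}$, not all zero. Write
$$f[\mathbf a]=\sum_{j=1}^q e_jf(t_j).$$
Shorter contrasts are padded with zero signs. We call $\mathbf a$ a *tie* of a function space $U$ if $f[\mathbf a]=0$ for all $f\in U$.

For a subject observed at these times, set $S(\mathbf a)=1$ if the response is 1 wherever $e_j=1$ and 0 wherever $e_j=-1$. Set $S(\mathbf a)=-1$ for the reverse pattern, and $S(\mathbf a)=0$ otherwise.

To handle heavy tails we also use a *screen* $\mathbf s=(s_1,\dots,s_{2R})$. A subject passes it if two further responses at $s_j$ equal $(1,0)$, for every $j$. For a suitable screen, subjects with large scores rarely pass.

Using separate responses for $\mathbf a$, $\mathbf a'$ and $\mathbf s$, let $p_{\sigma\sigma'}$ be the probability that a subject passes the screen and has $S(\mathbf a)=\sigma$ and $S(\mathbf a')=\sigma'$. Define the Kendall's $\tau$ function
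$$\tau(\mathbf a,\mathbf a',\mathbf s)=2(p_{++}p_{--}-p_{+-}p_{-+}).\tag{2}$$
This is a probability of concordance minus a probability of discordance for two independent subjects. We write $\tau(\mathbf a,\mathbf a')$ when there is no screen. Pattern probabilities are continuous in the times, by dominated convergence. Their values at coincident times are therefore determined by the law of the data.

**Lemma 1.** *Let $\widetilde X$ be an independent copy of $X$ and $\Delta=X-\widetilde X$. Then*
$$\tau(\mathbf a,\mathbf a',\mathbf s)=4E\Big\{W(X)W(\widetilde X)\sinh\frac{\Delta[\mathbf a]}2\,\sinh\frac{\Delta[\mathbf a']}2\Big\},\tag{3}$$
*where $W(X)$ is the product of $(\pi_0\pi_1)^{1/2}\{X(t)\}$ over the screen responses and the responses with nonzero sign. The same holds without a screen. Hence $\tau$ vanishes whenever $\mathbf a$ is a tie of $V$, and $\tau(\mathbf a,\mathbf a)>0$ whenever it is not.*

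### 2.2 Estimation

Write $\|\cdot\|$ for the $L^2$ norm and $d_\infty(f,U)=\inf_{u\in U}\|f-u\|_\infty$. Let $\|\cdot\|_{\beta,I}$ be the Hölder norm of order $\beta$ on an interval $I$, omitted when $I=[0,1]$. Put $U^+=U+\mathbb R1$.

Fix $R$, $\beta>1$ and $C_0\ge1$, all treated as known. Let $\mathcal U$ be the family of $R$-dimensional spaces $U$ with the following two properties: $U$ has an orthonormal basis with Hölder norms at most $C_0$, and either $1\in U$ or $\inf_{u\in U}\|1-u\|\ge1/C_0$.

**Smoothing.** We use the sparse-grid construction of Smolyak (1963). Let $P_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on the dyadic intervals of length $2^{-l}$. Let $l_0\geq 1$ be a large constant depending on $(R,\beta,C_0)$. Put $D_{l_0}=P_{l_0}$ and $D_l=P_l-P_{l-1}$ for $l>l_0$, with kernels $D_l(t,u)$. For a function $G_i=G(Y_{i1},\dots,Y_{id})$ of the first $d$ responses, define
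$$\widehat G(t_1,\dots,t_d)=\frac1N\sum_{i=1}^NG_i\sum_{\substack{l_1,\dots,l_d\ge l_0\\ l_1+\dots+l_d\le L}}\ \prod_{j=1}^dD_{l_j}(t_j,T_{ij}),\qquad L=\Big\lfloor\frac{\log_2N}{2\beta+1}\Big\rfloor.\tag{4}$$

**The principal subspace.** Let $q=\lfloor m/2\rfloor-2R$. Apply (4) to pattern indicators with $d=2q+4R$, and substitute in (2) to obtain $\widehat\tau$. For $U\in\mathcal U$ with orthonormal basis $(\psi_k)$, fix a maximizer $\mathbf s(U)\in[0,1]^R$ of $|\det\{\psi_k(s_j)\}|$. Set
$$Q_N(U)=\sup\big|\widehat\tau\{\mathbf a,\mathbf a',(\mathbf s(U),\mathbf s')\}\big|.$$
The supremum is over ties $\mathbf a$ of $U$ and arbitrary contrasts $\mathbf a'$, both of length $q$, and over $\mathbf s'\in[0,1]^R$. The estimator $\widehat V$ minimizes $Q_N$ over $\mathcal U$, to within $1/N$. It involves no estimate of $\mu$, the scores or their distribution.

**The eigenfunctions.** Let $q_0$ be the constant in Lemma 3 of the Appendix, and put $m_0=2q_0+4R$. Both depend only on $(R,\beta,C_0)$. Compute $\widehat V$ from the first $m_0$ observations of each subject, and let $\widehat\Psi$ be an orthonormal basis of it. Put
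$$J=\Big\lceil\log_2\frac{2\log N}{\log\log N}\Big\rceil,\qquad d_N=q_0\ \text{ (Poisson)},\qquad d_N=\max(q_0,2R^2J)\ \text{ (binary)}.$$
Let $\widehat M_d$ be (4) with $G_i=Y_{i1}\cdots Y_{id}$. It estimates
$$M_d^X(t_1,\dots,t_d)=E\prod_{j\le d}g^{-1}\{X(t_j)\},$$
where $g$ is the link. Consider the candidate processes $X'=\mu'+\langle\zeta,\widehat\Psi\rangle$ with $\|\mu'\|_\beta\le C_0$ and $E\exp(|\zeta|^2/C_0)\le2$. Choose a candidate $\widehat X$ that minimizes $\max_{d\le d_N}\|\widehat M_d-M_d^{X'}\|_\infty$ to within $1/N$. Its covariance function is $\widehat\Gamma$, with eigenpairs $(\widehat\lambda_k,\widehat\phi_k)$.

### 2.3 Theoretical results

**Theorem 1.** *Consider models (1) of rank at most $R$ in which $\mu$ and $\Phi$ are Hölder of order $\beta>1$.*

*(a) For binary or Poisson data with $m\ge4R+4$, the law of the data determines $V^+$.*

*(b) For binary data with $m\le2R$, there are two models of rank $R$, with analytic curves and bounded scores, that give the same law of the data and satisfy $V^+\cap V'^+=\mathbb R1$.*

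For the rates we use the following conditions, in which $\widetilde\xi$ is an independent copy of $\xi$.

- **(C1)** $\|\mu\|_\beta\le C_0$ and $V\in\mathcal U$.
- **(C2)** For every unit vector $v$, $P\{|\langle\xi-\widetilde\xi,v\rangle|\ge1/C_0,\ |\xi|\le C_0,\ |\widetilde\xi|\le C_0\}\ge1/C_0$.
- **(C3)** $1\notin V$ and $E\exp(|\xi|^2/C_0)\le2$.

**Remark 1.** Every model in Theorem 1 of rank $R$ satisfies (C1) and (C2) for some $C_0$. For (C2), note that $E\min(1,|\langle\xi-\widetilde\xi,v\rangle|)$ is positive and continuous on the unit sphere, and that $\xi$ is tight. The scores may thus be dependent, skewed, discrete, or without any moments.

**Theorem 2.** *Assume (C1) and (C2), with binary or Poisson data and $m$ fixed. Let $\delta_N=N^{-\beta/(2\beta+1)}(\log N)^{m+1}$. There is $C=C(R,\beta,C_0,m)$ such that the following hold with probability at least $1-C/N$.*

*(a) If $m\ge8R+4$, then $\max_kd_\infty(\phi_k,\widehat V^+)\le C\delta_N$.*

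*(b) If $m\ge m_0$, then $\max_kd_\infty(\phi_k,\widehat V)\le C\delta_N$.*

**Theorem 3.** *Assume (C1)–(C3). Suppose that the data are Poisson with $m\ge m_0$, or binary with $m\ge3R^2\log\log N$. Then, with probability tending to one,*
$$\sup_{s,t}|\widehat\Gamma(s,t)-\Gamma(s,t)|\le N^{-\beta/(2\beta+1)+o(1)}.$$
*The same bound holds for $|\widehat\lambda_k-\lambda_k|$. It holds for $\|\widehat\phi_k-\phi_k\|_\infty$, with a suitable sign, if $\lambda_k$ is at distance at least $1/C_0$ from the other eigenvalues. These statements are uniform over the models satisfying the conditions.*

The last theorem shows that the exponent is optimal and that Theorem 3 needs the condition $1\notin V$. Eigenfunction errors are measured in the supremum norm, up to sign.

**Theorem 4.** *Let $C_0$ and $N$ be large. In each case below there are two models such that every estimator incurs the stated error, with probability at least $1/4$, under one of them.*

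*(a) The models satisfy (C1)–(C3) and have independent Gaussian scores with fixed distinct variances. For either type of data, the loss in Theorem 2(a) is at least $c(Nm)^{-\beta/(2\beta+1)}$, and so is the error for $\phi_1$.*

*(b) The models satisfy (C1) and (C2) with $R=2$, have bounded scores and separated eigenvalues, and share a space $V$ that contains $1$. The error for $\phi_1$ is at least $e^{-Cm}$ for binary data. For Poisson data with fixed $m$, it is at least $\exp(-C\log N/\log\log N)$.*

**Remark 2.** A random intercept therefore changes the problem. When it is allowed, a polynomial rate for the eigenfunctions requires at least of order $\log N$ binary responses per curve, and no fixed number of counts is enough. The principal subspace is estimable at the nearly optimal rate in either case.

## 3 Discussion

In the finite-rank model, not knowing the score distribution costs at most a logarithmic factor in estimating the principal subspace. Under (C3), and with the numbers of observations in Theorem 3, it costs at most $N^{o(1)}$ for the eigenfunctions.

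The results concern statistical possibility. The estimators use $R$, $\beta$ and $C_0$, they involve nonconvex minimization, and the logarithmic factors are large. We make no claim about computation or small samples. The constant $m_0$ depends on the smoothness class as well as on $R$. Some bound on the rank is necessary for binary data, by Theorem 1(b).

Two questions remain open. One is the exact binary identification threshold, which lies between $2R+1$ and $4R+4$. The other is whether $\log\log N$ in Theorem 3 can be replaced by a constant.

## Appendix A: Proofs

Constants $c,C>0$ depend only on $(R,\beta,C_0)$, and also on $q$ or $m$ where these are fixed. For a tuple of times $A=(a_j)$, write $f(A)=\sum_jf(a_j)$.

**Proof of Lemma 1.** Since $\pi_y(x)=(\pi_0\pi_1)^{1/2}(x)\,e^{(y-1/2)x}$ for $y\in\{0,1\}$,
$$p_{\sigma\sigma'}=E\big[W(X)\exp\{(\sigma X[\mathbf a]+\sigma'X[\mathbf a'])/2\}\big].$$
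Write each product in (2) as an expectation over $(X,\widetilde X)$ and symmetrize. This gives
$$\tau=2E\Big[W(X)W(\widetilde X)\Big\{\cosh\frac{\Delta[\mathbf a]+\Delta[\mathbf a']}2-\cosh\frac{\Delta[\mathbf a]-\Delta[\mathbf a']}2\Big\}\Big],$$
which is (3). Finally, $\Delta[\mathbf a]=\langle\xi-\widetilde\xi,\Phi[\mathbf a]\rangle$ vanishes almost surely if and only if $\Phi[\mathbf a]=0$. ∎

**Lemma 2.** *There is $\rho\in(0,1]$, depending only on $(R,\beta,C_0)$, such that the following hold for all $U\in\mathcal U$.*

*(i) At the times $\mathbf s(U)$, $\sum_j|f(s_j)|\ge\rho\|f\|$ for all $f\in U$.*

*(ii) Let $\Psi=(\psi_1,\dots,\psi_r)$ be an orthonormal basis of $U$ if $1\notin U$, and of $\{f\in U:\int f=0\}$ if $1\in U$. There is $B\in[0,1]^r$ such that every $x\in[-\rho,\rho]^r$ can be written as*
$$x=\Psi\{A(x)\}-\Psi(B),\qquad A(x)\in[0,1]^r,\quad|A(x)-B|\le C|x|.$$

*Proof.* For any $n$ functions, the integral of $\det\{f_k(t_j)\}^2$ over $[0,1]^n$ is $n!$ times their Gram determinant. So the matrix defining $\mathbf s(U)$ has determinant at least one in absolute value. Its entries are bounded, hence so is its inverse. This proves (i).

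For (ii), let $f=\langle v,\Psi\rangle$ with $|v|=1$. The definition of $\mathcal U$ gives $\|f-\int f\|^2=1-(\int f)^2\ge C_0^{-2}$. Poincaré's inequality then gives $\|f'\|\ge1/C_0$. The Gram determinant of $\Psi'$ is thus at least $C_0^{-2r}$, and some $B$ has $|\det\{\psi_k'(b_j)\}|\ge C_0^{-r}$.

This is the Jacobian of $A\mapsto\Psi(A)$. Since $\beta>1$, the derivatives are uniformly bounded and equicontinuous over $\mathcal U$. We may therefore move $B$ a fixed distance from the boundary while losing at most half of the Jacobian. The inverse function theorem then gives (ii) with uniform constants. ∎

The next lemma shows that the ties of a space determine it stably. Its middle step is a local version of the stability theorem for additive functions of Hyers (1941).

**Lemma 3.** *Let $U\in\mathcal U$. Let $f$ be bounded, with $|f[\mathbf a]|\le\varepsilon$ for every tie $\mathbf a$ of $U$ of length $q$. If $q\ge2R+2$, then $d_\infty(f,U^+)\le C\varepsilon$. There is $q_0=q_0(R,\beta,C_0)\geq 2R+2$ such that $d_\infty(f,U)\le C\varepsilon$ if $q\ge q_0$.*

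*Proof.* Use the notation of Lemma 2(ii). If $r=0$, any two times with opposite signs form a tie, and the claim follows. Otherwise put $\ell(x)=f\{A(x)\}-f(B)$, so that $\ell(0)=0$.

Suppose that $x$ and $x'=x+\Psi(t)-\Psi(t')$ both lie in $[-\rho,\rho]^r$. Give the sign $+1$ to $A(x')$ and $t'$, and the sign $-1$ to $A(x)$ and $t$. This contrast annihilates $\Psi$ and $1$, and has length $2r+2$. Hence
$$|\ell(x')-\ell(x)-f(t)+f(t')|\le\varepsilon.\tag{5}$$

Let $x,y\in[-\rho_1,\rho_1]^r$ for a small constant $\rho_1$. Starting at $x$, apply (5) successively with $(t,t')=(a_j(y),b_j)$, $j=1,\dots,r$. All intermediate points lie in $[-\rho,\rho]^r$, because $|A(y)-B|\le C|y|$. Summing gives
$$|\ell(x+y)-\ell(x)-\ell(y)|\le r\varepsilon.\tag{6}$$

Let $\mathbf u_k$ be the coordinate vectors. Choose $\gamma\in\mathbb R^r$ so that $\ell_0(x)=\ell(x)-\langle\gamma,x\rangle$ vanishes at each $\rho_1\mathbf u_k$. Then $\ell_0$ is bounded and satisfies (6). Put $M=\sup_{0\le z\le\rho_1}|\ell_0(z\mathbf u_k)|$. By (6),
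$$|\ell_0(z\mathbf u_k)|\le\frac{M+r\varepsilon}2\quad(z\le\rho_1/2),\qquad |\ell_0(z\mathbf u_k)|\le|\ell_0\{(\rho_1-z)\mathbf u_k\}|+r\varepsilon\quad(z\ge\rho_1/2).$$
So $M\le3r\varepsilon$. Using (6) again for negative $z$ and for sums of coordinates, we get $|\ell_0|\le C\varepsilon$ on $[-\rho_1,\rho_1]^r$.

Put $h=f-\langle\gamma,\Psi\rangle$. By (5) with $x=0$, $|h(t)-h(t')|\le C\varepsilon$ whenever $|t-t'|\le c$. A bounded number of such steps gives $\|h-h(0)\|_\infty\le C\varepsilon$. This proves the first claim, and also the second when $1\in U$.

If $1\notin U$, fix an integer $n_0\ge RC_0/\rho$, so that $|\Psi(0)|/n_0\le\rho$, and set $q_0=2Rn_0+2$. Give the sign $+1$ to the time $0$ and to $n_0$ copies of $A\{-\Psi(0)/n_0\}$. Give the sign $-1$ to $n_0$ copies of $B$. This is a tie $\mathbf a$ whose signs sum to one. Thus $f[\mathbf a]=h[\mathbf a]=h(0)+O(\varepsilon)$, and $|h(0)|\le C\varepsilon$. ∎

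**Lemma 4.** *Assume (C1) and (C2), and let $q\ge2R$. For every contrast $\mathbf a$ of length $q$ and every screen $\mathbf s$, there is a contrast $\mathbf a'$ of length $q$ with $|\Phi[\mathbf a]|\le C\tau(\mathbf a,\mathbf a',\mathbf s)$.*

*Proof.* We may assume that $x=\Phi[\mathbf a]\ne0$. Let $v=x/|x|$. We first find $\mathbf a'$ with $\Phi[\mathbf a']=\kappa v$ and $\kappa\ge\rho$. Lemma 2(ii) provides it if $1\notin V$, and also if $1\in V$ and the signs of $\mathbf a$ sum to zero. In the remaining case, $1$ is a unit vector of $V$ and $1[\mathbf a]$ is a nonzero integer. Then $|x|\ge1$, and we take $\mathbf a'=\mathbf a$.

The two hyperbolic sines in (3) now have the same sign. Since $|\sinh z|\ge|z|$,
$$\tau(\mathbf a,\mathbf a',\mathbf s)\ge\rho|x|\,E\{W(X)W(\widetilde X)\langle\xi-\widetilde\xi,v\rangle^2\}.$$
We have $W(X)\ge c$ when $|\xi|\le C_0$. By (C2), the expectation is bounded below. ∎

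The smoother (4) has a one-dimensional rate because its targets are averages of products of smooth functions. Cai and Yuan (2010) used this fact for the covariance. Let $I(t)$ be the dyadic interval of level $l_0$ containing $t$.

**Lemma 5.** *Let $d\le(\log N)^{1/2}$. Suppose that, given the times $(t_1,\dots,t_d)$, the variable $G_i$ has a uniformly bounded eighth moment and has mean $E\prod_jf_j(t_j)$, for random functions $f_j$. With probability at least $1-C/N$, for all $(t_1,\dots,t_d)$,*
$$\Big|\widehat G(t_1,\dots,t_d)-E\prod_jf_j(t_j)\Big|\le(C\log N)^{d+1}N^{-\beta/(2\beta+1)}\Big\{1+E\prod_j\|f_j\|_{\beta,I(t_j)}\Big\}.$$
*The constant depends only on $\beta$, $l_0$ and the moment bound.*

*Proof.* Taylor's theorem gives $f(t)=\sum_{l\ge l_0}D_lf(t)$ with $|D_lf(t)|\le C2^{-\beta l}\|f\|_{\beta,I(t)}$. The bias is therefore at most
$$C^d\sum_{k>L}k^{d-1}2^{-\beta k}\,E\prod_j\|f_j\|_{\beta,I(t_j)}\le(CL)^d2^{-\beta L}E\prod_j\|f_j\|_{\beta,I(t_j)}.$$

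For the random part, truncate $G_i$ at $N^{1/4}$. With probability at least $1-C/N$, this changes no observation.

Consider one of the at most $L^d$ index vectors in (4), and let $k\le L$ be its sum. Its kernel is bounded by $C^d2^k$ and supported on a set of volume at most $2^{d-k}$. Truncation therefore changes its mean by at most $C^dN^{-7/4}$. The corresponding centered average is a polynomial of bounded coordinate degree on each of $2^k$ boxes. Its supremum is thus at most $C^d$ times its maximum over $C^d2^k$ fixed points.

At each point, Bernstein's inequality bounds the average by
$$C^d\{(2^L\log N/N)^{1/2}+2^LN^{-3/4}\log N\},$$
except with probability $2N^{-2}$. The first term dominates, since $2^L\le N^{1/3}$. For large $N$ there are at most $N$ points in total, and a union bound finishes the proof. ∎

**Proof of Theorem 1.** (a) The law of the data determines $\tau(\mathbf a,\mathbf a)$ for all contrasts of length $2R+2$. By Lemma 1, two models with the same law have the same ties of this length. Apply Lemma 3 with $\varepsilon=0$ and $C_0$ large, to each of the two spaces. This gives $V'\subset V^+$ and $V\subset V'^+$.

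(b) Let $X_\theta(t)=\operatorname{logit}\{\theta(1+t)/2\}$, and let $\theta_l=(l+1)/(2R+3)$ for $0\le l\le2R+1$. Give $\theta_l$ the probability $2^{-2R}\binom{2R+1}l$, using even $l$ in the first model and odd $l$ in the second.

Given the times, each pattern probability is a polynomial in $\theta$ of degree at most $m\le2R$. Its finite difference of order $2R+1$ vanishes, so the two laws of the data agree.

The functions $1$ and $\log\{1-\theta_l(1+t)/2\}$, $0\le l\le2R+1$, are linearly independent, because the derivatives of the latter have distinct poles. In each model, the principal subspace is spanned by the differences of its $R+1$ curves. It therefore has dimension $R$, and $V^+\cap V'^+=\mathbb R1$. ∎

**Proof of Theorem 2.** Each $p_{\sigma\sigma'}$ has the form $E\prod_jf_j(t_j)$ with $f_j\in\{\pi_0\circ X,\ \pi_1\circ X,\ 1\}$. There are at most $3^m$ such functions of the times.

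In both families, $|\pi_y^{(k)}(x)|\le C_k\min\{1,e^{(2y-1)x}\}$ for $y\in\{0,1\}$ and $k\ge0$. The chain rule gives
$$\|\pi_y\circ X\|_{\beta,I}\le C(1+|\xi|)^{\beta+1}\min\Big[1,\exp\Big\{\sup_I(2y-1)X\Big\}\Big].$$
For the two screen responses at a time $s$, the product of the two minima is at most
$$\exp\{-|X(s)|+C2^{-l_0}(1+|\xi|)\}.$$

Suppose that one half of the screen is $\mathbf s(V)$. At these times $\sum_j|X(s_j)|\ge\rho|\xi|-RC_0$, by Lemma 2(i). For $l_0$ large enough, it follows that
$$\prod_j\|f_j\|_{\beta,I(t_j)}\le C(1+|\xi|)^{(\beta+1)m}e^{-\rho|\xi|/2}\le C.$$
This bound holds for every value of $\xi$, so no moments are needed. By Lemma 5, with probability at least $1-C/N$,
$$|\widehat\tau-\tau|\le C\delta_N\quad\text{whenever one half of the screen is }\mathbf s(V).\tag{7}$$

Work on this event. Lemma 1 and (7) give $Q_N(V)\le C\delta_N$, so $Q_N(\widehat V)\le C\delta_N$. Take $\mathbf s'=\mathbf s(V)$ in $Q_N(\widehat V)$ and use (7) again. Then
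$$\big|\tau\{\mathbf a,\mathbf a',(\mathbf s(\widehat V),\mathbf s(V))\}\big|\le C\delta_N$$
for every tie $\mathbf a$ of $\widehat V$ and every $\mathbf a'$. Lemma 4 gives $|\phi_k[\mathbf a]|\le C\delta_N$ for all these ties. Lemma 3 with $U=\widehat V$ and $f=\phi_k$ proves both parts. ∎

The next lemma is an extrapolation bound of a familiar kind; compare Demanet and Townsend (2019).

**Lemma 6.** *Let $\nu$ be a signed measure on $\mathbb R^R$ with $\int e^{|z|^2/C_1}d|\nu|\le C_1$, and put $\Lambda(x)=\int e^{\langle z,x\rangle}d\nu(z)$. Suppose that $|\Lambda|\le\varepsilon$ on the grid $\mathcal G_n=\{0,\rho/n,\dots,(n-1)\rho/n\}^R$. Then, for $H\ge2\sqrt R$ and complex $x$ with $|x|\le H$,*
$$|\Lambda(x)|\le(CH)^{Cn}e^{CH^2}(\varepsilon+n^{-n/2}),$$
*where $C$ depends only on $R$, $\rho$ and $C_1$.*

*Proof.* Let $P$ be the Taylor polynomial of $\Lambda$ of total degree $n-1$. For $|x|\le H$,
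$$|\Lambda(x)-P(x)|\le\frac{H^n}{n!}\int|z|^ne^{H|z|}\,d|\nu|\le(CH)^ne^{CH^2}n^{-n/2}.$$
The polynomial $P$ equals its tensor Lagrange interpolant on $\mathcal G_n$. On the disc of radius $H$, the $j$-th univariate Lagrange polynomial is bounded by
$$\frac{(H+\rho)^{n-1}(n/\rho)^{n-1}}{j!\,(n-1-j)!}\le(CH)^n.$$
Summing over the $n^R$ nodes gives the claim. ∎

**Proof of Theorem 3.** Here $\varepsilon$ denotes deterministic quantities of the form $N^{-\beta/(2\beta+1)+o(1)}$, which may change from line to line. For large $N$ the conditions on $m$ give $m\ge\max(m_0,d_N)$.

*Step 1: reduction to $\widehat V$.* Work on the event of Theorem 2(b). The spaces $V$ and $\widehat V$ have the same dimension and are close, so $1\notin\widehat V$.

Let $\phi_k^*$ be the orthogonal projection of $\phi_k$ on $\widehat V$. The projection has a bounded kernel, so $\|\phi_k^*-\phi_k\|_\infty\le\varepsilon$. It is also an $L^2$ contraction, so $X^*=\mu+\sum_k\xi_k\phi_k^*$ is a candidate. Its covariance, and its moment functions of order $d\le d_N$, are uniformly within $\varepsilon$ of those of $X$.

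Apply Lemma 5 to $\widehat M_d$. For Poisson data, $d$ is bounded and the required moments are bounded by (C3). For binary data, $|G_i|\le1$, $d=O(\log\log N)$, and the expected product of Hölder norms is at most $(Cd)^{Cd}=N^{o(1)}$. So $\max_{d\le d_N}\|\widehat M_d-M_d^X\|_\infty\le\varepsilon$ with probability tending to one. The definition of $\widehat X$ then gives
$$\max_{d\le d_N}\|M_d^{\widehat X}-M_d^{X^*}\|_\infty\le\varepsilon.\tag{8}$$
For binary data, a pattern probability is a signed sum of at most $2^{d_N}=N^{o(1)}$ moments. Thus (8) also holds for pattern probabilities.

*Step 2: removing the mean.* Write $\widehat X=\widehat\mu+\langle\widehat\zeta,\widehat\Psi\rangle$, and let $\mathbf a$ be a tie of $\widehat V$ of length $q_0$. Every candidate satisfies $X'[\mathbf a]=\mu'[\mathbf a]$.

For binary data, $e^{\mu'[\mathbf a]}=P\{S(\mathbf a)=1\}/P\{S(\mathbf a)=-1\}$. For Poisson data, $e^{\mu'[\mathbf a]}$ is the ratio of the moments at the positive and at the negative times of $\mathbf a$, an empty product being one. All these numerators and denominators lie in $[c,C]$. So (8) gives $|(\widehat\mu-\mu)[\mathbf a]|\le\varepsilon$.

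By Lemma 3, $\|\widehat\mu-\mu-\langle\gamma,\widehat\Psi\rangle\|_\infty\le\varepsilon$ for some $\gamma$, necessarily with $|\gamma|\le C$. Replace $\widehat X$ by $\mu+\langle\widehat\zeta+\gamma,\widehat\Psi\rangle$. This preserves its covariance and (8). The two processes now have the form $\mu+\langle z,\widehat\Psi\rangle$, with uniformly sub-Gaussian laws $F_1$ and $F_2$ for $z$. Put
$$\Lambda_0(x)=\int e^{\langle z,x\rangle}d(F_1-F_2)(z),\qquad n=2^J.$$
For $H=O(J)$ we have $(CH)^{Cn}e^{CH^2}=N^{o(1)}$ and $n^{-n/2}\le N^{-1+o(1)}$. So Lemma 6 extends a bound of the form $\varepsilon$ from $\mathcal G_n$ to the ball $|x|\le H$. We use this to show that $|\Lambda_0|\le\varepsilon$ on the complex unit ball.

*Step 3: Poisson data.* Take $A(x)$ and $B$ from Lemma 2(ii), for $\widehat\Psi$. Evaluating (8) at the $R$ times $A(x)$ gives $|\Lambda_0\{\widehat\Psi(B)+x\}|\le\varepsilon$ on $[-\rho,\rho]^R$. Apply Lemma 6 to $d\nu=e^{\langle z,\widehat\Psi(B)\rangle}d(F_1-F_2)$, with $H$ a large constant. This gives the claim.

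*Step 4: binary data.* For $k\le R$ and $1\le j\le J$, Lemma 2(ii) gives a contrast $\mathbf a_{kj}$ of length $2R$ with
$$\widehat\Psi[\mathbf a_{kj}]=\rho2^{-j}\mathbf u_k.$$
List their $d=2R^2J$ times as $t_1,\dots,t_d$. Let $P(y\mid z)$ be the conditional probability of a pattern $y\in\{0,1\}^d$. Let $y^0$ be the pattern with $S(\mathbf a_{kj})=-1$ for all $k,j$. Then
$$P(y\mid z)=P(y^0\mid z)\,e^{\eta_y+\langle z,x_y\rangle},\tag{9}$$
where
$$\eta_y=\sum_i(y_i-y_i^0)\mu(t_i),\qquad x_y=\sum_i(y_i-y_i^0)\widehat\Psi(t_i).$$
Both $|\eta_y|$ and $|x_y|$ are at most $CJ$.

Let $\Lambda$ be the transform of $d\nu=P(y^0\mid z)\,d(F_1-F_2)$. By (8) and (9), $|\Lambda(x_y)|\le\varepsilon$ for every $y$. Reversing the responses on a subset of the contrasts makes $x_y$ the corresponding sum of the vectors $\rho2^{-j}\mathbf u_k$. These sums are exactly the points of $\mathcal G_n$. Lemma 6 therefore gives $|\Lambda(x)|\le\varepsilon$ for $|x|\le CJ+1$.

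The left side of (9) sums to one over $y$. Consequently
$$\Lambda_0(x)=\sum_ye^{\eta_y}\Lambda(x+x_y).$$
The coefficients sum to at most $e^{CJ}=N^{o(1)}$, which gives the claim.

*Step 5: conclusion.* By Cauchy's estimates, the first and second moments of $F_1$ and $F_2$ differ by at most $\varepsilon$. With Step 1, this gives $\|\widehat\Gamma-\Gamma\|_\infty\le\varepsilon$. The Weyl and Davis–Kahan inequalities give the bounds for $\widehat\lambda_k$ and, in $L^2$, for $\widehat\phi_k$. Condition (C2) implies $\lambda_R\ge c$. The identity $\widehat\phi_k=\widehat\Gamma\widehat\phi_k/\widehat\lambda_k$ then gives the uniform bound. ∎

**Proof of Theorem 4.** It suffices to construct two models whose targets are separated and whose data laws are at total variation distance at most $1/2$.

(a) Take $\mu=0$ and smooth orthonormal $\phi_k$ with integral zero, supported in $[0,1/2]$. Let $\omega\neq0$ be smooth, supported in $[0,1]$, with integral zero. Put
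$$\omega_h(t)=h^\beta\omega\{(t-1/2)/h\},\qquad h=c(Nm)^{-1/(2\beta+1)}.$$
In the second model replace $\phi_1$ by $\bar\phi_1=(1-\|\omega_h\|^2)^{1/2}\phi_1+\omega_h$. Even if the scores are revealed, the Kullback–Leibler divergence is at most
$$CNm\,E(\xi_1^2e^{C|\xi|})\,\|\bar\phi_1-\phi_1\|^2\le CNmh^{2\beta+1}.$$
For small $c$, Pinsker's inequality gives the required total variation bound. The two eigenfunctions are at distance at least $ch^\beta$.

Suppose next that $\dim U\le R$, and that $\phi_1,\dots,\phi_R,\bar\phi_1$ are all within a small distance $\eta$ of $U^+$. Then $U^+$ is spanned by $1$ and the approximants of $\phi_1,\dots,\phi_R$. So $d_\infty(\bar\phi_1,V^+)\le C\eta$. Every element of $V^+$ is constant on $[1/2,1]$, which forces $\eta\ge ch^\beta$.

(b) We use moment matching, as in Wu and Yang (2016) and Vandermeulen and Scott (2019); the same device gave Theorem 1(b). For odd $n$, put mass $2^{1-n}\binom nl$ at $1/4+l/(4n)$, $0\le l\le n$, using even $l$ for one law and odd $l$ for the other. Mix each law equally with the uniform law on $[1/4,1/2]$. The resulting variables $\theta,\theta'$ have equal moments of every order below $n$.

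Let $\alpha=g(\theta)$ and $\alpha'=g(\theta')$. For both links and odd $n$, $g^{(n)}\ge(n-1)!$ on $[1/4,1/2]$. The mean value theorem for finite differences gives
$$|E\alpha-E\alpha'|\ge(8n)^{-n}(n-1)!\ge e^{-Cn}.$$

Fix a smooth unit function $\psi\perp1$ and $b\in\{-3,3\}$. Let $X$ be the constant $\alpha$ with probability $1/2$, and $b+\psi$ otherwise. Define $X'$ from $\alpha'$ in the same way. The uniform component and the curve $b+\psi$ ensure (C2), uniformly in $n$.

Put $u=b-E\alpha$ and $v=\operatorname{var}(\alpha)$. Then $1<|u|<5$, $u$ has the sign of $b$, and $v<1/2$. In the basis $(1,\psi)$, the covariance matrix is
$$\frac14\begin{pmatrix}2v+u^2&u\\u&1\end{pmatrix}.$$
Its eigengap is at least $1/2$. The angle $\vartheta$ of its first eigenvector satisfies $2\cot2\vartheta=u-(1-2v)/u$. Hence
$$2\cot2\vartheta'-2\cot2\vartheta=(u'-u)\Big(1+\frac{1-2v}{uu'}\Big)+\frac{2(v'-v)}{u'}.$$
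Neither $u'-u$ nor $v'-v$ depends on $b$. Choose the sign of $b$ so that the two terms do not have opposite signs. The cotangents are bounded, so the first eigenfunctions differ by at least $c|u'-u|\ge e^{-Cn}$, even up to sign.

For binary data, choose $n$ odd with $m<n\le m+2$. On the constant curves, pattern probabilities are polynomials in $\theta$ of degree at most $m$. The two data laws are therefore equal.

For Poisson data, expand the probabilities $e^{-m\theta}\prod_j\theta^{y_j}/y_j!$ in powers of $\theta$. The absolute coefficients of $\theta^k$ sum to $(2m)^k/k!$ over all patterns. Since $\theta\le1/2$, the total variation distance for one subject is at most $\sum_{k\ge n}m^k/k!$. For fixed $m$ and odd $n\sim2\log N/\log\log N$, this is $o(1/N)$. ∎
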